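\documentclass[11pt, a4paper]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\vd}{\mathrm{d}}
\def\P{{\mathbb P}}

\title{A short proof of robustness in Wiener disorder detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the robustness theorem of Ekstr\"om and
Vaicenavicius for the detection of a drift of random size in a Brownian motion.
All its bounds follow from one application of It\^o's formula to one explicit smooth
function. The same calculation solves the classical problem, and it shows that the
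error term for a misspecified disorder intensity can be dropped.
\end{abstract}

\section{Introduction}

In Shiryaev's disorder problem \cite{S67}, a tester watches the process
\[
Y_t=b(t-\Theta)^++\sigma W_t ,
\]
in which a Brownian motion $\sigma W$ acquires a known drift $b\neq0$ at an independent,
exponentially distributed time $\Theta$. For a given $c>0$, the tester seeks an alarm time
$\tau$ that minimises the Bayes risk
\begin{equation}\label{E:risk}
R(\tau):=\P(\tau<\Theta)+c\,\E[(\tau-\Theta)^+].
\end{equation}
The best rule raises the alarm when the posterior probability of a disorder reaches a
constant threshold.

If the new drift is random, the posterior is multi-dimensional, and one may prefer to keep
using a classical rule. Ekstr\"om and Vaicenavicius \cite[Theorem 3.3]{EV} bound the
resulting risk, as well as the minimal risk, by values of classical problems. They prove one
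bound by a coupling and two more by separate verification arguments. Their proof draws on
the Kushner--Stratonovich equation and the innovation process, and on the free-boundary
solution of the classical problem, including smooth fit, monotonicity, concavity and the
variational inequality. It also needs It\^o's formula for a function that is not $C^2$.

Here we obtain the whole theorem from {\bf a single drift calculation}. The idea is to use a
smooth function of two variables: the true posterior odds, and the odds on which the tester
acts. The only tools are the Cameron--Martin formula, the ordinary It\^o formula and the
convergence theorems for integrals. In particular, we do not assume the solution of the
classical problem, which appears as the case where the drift vanishes. We also get {\bf a
sharper bound}: the additive error by which \cite{EV} accounts for an underestimated
intensity is not needed.

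For the classical theory, see \cite[Chapter 4]{S78} and \cite[Section 22]{PS}. The only
earlier proof of the theorem that we know is that of \cite{EV}, from which we keep the idea
of comparing the coefficients of the true posterior with those of a classical one. Writing
the risk in terms of odds under the pre-change measure is a standard device, see \cite{BDK}
and \cite{JP}. Replacing a free-boundary problem by a pointwise optimisation is in the spirit
of \cite{B} and \cite{BL}, and our function of two variables is an instance of the
tangent-line construction of proper scoring rules in \cite{Sa}. Finally, for a known
intensity and in discrete time, minimax robustness of Shiryaev's rule with respect to the
post-change law is proved in \cite[Theorem III.4]{UVM}.

\section{General model formulation}

We work in the setting of \cite[Section 3.2]{EV}. The observation is
\[
Y_t=B(t-\Theta)^++\sigma W_t,\qquad
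\P(\Theta=0)=\pi,\qquad \P(\Theta>t)=(1-\pi)e^{-\lambda t},
\]
where $\sigma,\lambda>0$ and $W$ is a standard Brownian motion. The magnitude $B$ equals
$B^0$ on $\{\Theta=0\}$ and $B^1$ on $\{\Theta>0\}$, and $W,\Theta,B^0,B^1$ are independent.
The laws of $B^0$ and $B^1$ are
\[
\mu^0=\sum_{i=1}^n\check p_i\delta_{b_i},\qquad \mu^1=\sum_{i=1}^n p_i\delta_{b_i},
\]
with $b_i\neq0$ and $\check p_i+p_i>0$. We put $\mu=(\mu^0,\mu^1)$ and call this the model
$(\mu,\lambda)$. Its value $V^\mu$ is the infimum of \eqref{E:risk} over all stopping times
of the observation filtration. After a change on a null set, such a stopping time is a
function of the observed path with $\{\tau<t\}\in\F^Y_t:=\sigma(Y_s:s\le t)$ for all $t$.

Dividing $Y$ and all magnitudes by $\sigma$, we may take $\sigma=1$. If $\pi=1$, every
threshold rule stops at once and has zero risk, so there is nothing to prove. We therefore
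let $\pi<1$ and write $\varphi:=\pi/(1-\pi)$.

\subsection{The posterior odds}

Define
\begin{equation}\label{E:Phi}
L^i_t:=e^{b_iY_t+(\lambda-b_i^2/2)t},\qquad
\Phi^i_t:=L^i_t\Big(\varphi\check p_i+\lambda p_i\int_0^t\frac{\vd\theta}{L^i_\theta}\Big),
\qquad \Phi_t:=\sum_{i=1}^n\Phi^i_t .
\end{equation}
Then $\Phi_0=\varphi$. Since $\vd L^i_t=L^i_t(\lambda\ud t+b_i\ud Y_t)$, the product rule
gives
\begin{equation}\label{E:dPhi}
\vd\Phi_t=\lambda(1+\Phi_t)\ud t+\beta_t\Phi_t\ud Y_t ,
\end{equation}
where $\beta_t:=\sum_i b_i\Phi^i_t/\Phi_t$, $t>0$, is a convex combination of
$b_1,\dots,b_n$.

Let $\Q$ be the measure on path space under which $Y$ is a standard Brownian motion. Given
$\Theta=\theta$ and $B=b_i$, the law of $Y$ on $\F^Y_t$ is $\Q$ if $\theta\ge t$. If
$\theta\le t$, then by the Cameron--Martin formula it has the $\Q$-density
\[
e^{b_i(Y_t-Y_\theta)-b_i^2(t-\theta)/2}=e^{-\lambda(t-\theta)}L^i_t/L^i_\theta .
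\]
Averaging over the prior, we get for $G\in\F^Y_t$
\[
\P(G,\,\Theta>t)=(1-\pi)e^{-\lambda t}\,\Q(G),\qquad
\P(G,\,\Theta\le t)=(1-\pi)e^{-\lambda t}\,\E_\Q[\Phi_t;G].
\]
Hence $\P(\Theta\le t\,|\,\F^Y_t)=\Phi_t/(1+\Phi_t)$. Moreover,
\begin{align*}
\P(\tau<\Theta)&=(1-\pi)\int_0^\infty\lambda e^{-\lambda\theta}\,\Q(\tau<\theta)\ud\theta
=(1-\pi)\,\E_\Q[e^{-\lambda\tau}],\\
\E[(\tau-\Theta)^+]&=\int_0^\infty\P(\tau\ge t,\,\Theta\le t)\ud t
=(1-\pi)\,\E_\Q\Big[\int_0^\tau e^{-\lambda t}\Phi_t\ud t\Big],
\end{align*}
so that, with $e^{-\infty}=0$,
\begin{equation}\label{E:RQ}
R(\tau)=(1-\pi)\,\E_\Q[C_\tau],\qquad
C_t:=e^{-\lambda t}+c\int_0^te^{-\lambda s}\Phi_s\ud s .
\end{equation}

\subsection{A candidate for the classical solution}\label{S:cand}

Fix $b\neq0$ and $\kappa>0$. A tester who believes in the classical model
$(\delta_b,\kappa)$ evaluates \eqref{E:Phi} with the single magnitude $b$ and the intensity
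$\kappa$. The resulting odds $\Psi$ satisfy
\begin{equation}\label{E:dPsi}
\vd\Psi_t=\kappa(1+\Psi_t)\ud t+b\Psi_t\ud Y_t,\qquad \Psi_0=\varphi .
\end{equation}

Put $\rho:=b^2/2$ and $m:=2+\kappa/\rho$, and define smooth functions $w>0$ and $h\ge0$ on
$[0,\infty)$ by
\[
w(z):=\int_0^\infty\frac{c\,e^{-\kappa s}}{(1+\rho sz)^{m}}\ud s,\qquad
h(z):=\int_0^z(1+y)w(y)\ud y .
\]
They satisfy
\begin{equation}\label{E:ode}
\rho\,(z^2w)'+\kappa(1+z)w=c,\qquad \rho z^2w+\kappa h=cz .
\end{equation}
Indeed, the integrand $f(s,z)$ of $w$ obeys
\[
\rho\,\partial_z(z^2f)+\kappa(1+z)f=\Big(\kappa+\frac{m\rho z}{1+\rho sz}\Big)f
=-\partial_sf .
\]
Integrating in $s$ gives the first identity, and integrating that in $z$ gives the second.
The increasing function $h$ is unbounded, since otherwise the second identity would force
$h'(z)=(1+z)w(z)\to c/\rho>0$ as $z\to\infty$. Thus there is a unique $A>0$ with $h(A)=1$.

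Our function of two variables is
\[
T(x,z):=h(z)+(1+x)\int_z^Aw(y)\ud y,\qquad x,z\ge0 .
\]
One may think of $T(x,z)/(1+x)$, for $z\le A$, as the remaining cost of a tester who takes
the odds to be $z$ when they really are $x$. Clearly
\begin{equation}\label{E:Tder}
T_{xx}=0,\qquad (1+x)T_x-T=-h(z),\qquad T_z=(z-x)w(z).
\end{equation}
The last formula shows that $T(x,\cdot)$ has its unique minimum at $x$. Together with the
definition of $T$, this gives
\begin{equation}\label{E:Tineq}
T(x,x)\le T(x,A)=1,\qquad T(x,z)\ge0\quad\text{for }z\le A .
\end{equation}
Our candidate for the classical value is
\[
U(\pi):=\begin{cases}(1-\pi)\,T(\varphi,\varphi)&\text{if }\varphi\le A,\\
1-\pi&\text{if }\varphi\ge A.\end{cases}
\]

\section{Value comparison and robustness}

\subsection{Comparison with a classical model}

We consider two threshold rules, based on the misspecified and on the true odds:
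\[
\tau_b:=\inf\{t\ge0:\Psi_t\ge A\},\qquad \gamma_b:=\inf\{t\ge0:\Phi_t\ge A\}.
\]
The risk $R$ always refers to the true model $(\mu,\lambda)$.

\begin{theorem}[Comparison of risks]\label{T:comp}
\leavevmode
\begin{enumerate}
\item If $\kappa\le\lambda$ and $b_i/b\ge1$ for all $i$, then $R(\tau_b)\le U(\pi)$ and
$R(\gamma_b)\le U(\pi)$.
\item If $\kappa\ge\lambda$ and $|b_i|\le|b|$ for all $i$, then $R(\tau)\ge U(\pi)$ for
every stopping time $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work under $\Q$. Let $Z$ be either $\Phi$ or $\Psi$. By \eqref{E:dPhi} and
\eqref{E:dPsi}, $\vd Z=\alpha(1+Z)\ud t+\eta Z\ud Y$, where $(\alpha,\eta)$ is
$(\lambda,\beta)$ or $(\kappa,b)$, respectively. By It\^o's formula and \eqref{E:Tder}, the
process
\[
M_t:=e^{-\lambda t}\,T(\Phi_t,Z_t)+c\int_0^te^{-\lambda s}\Phi_s\ud s
\]
has drift $e^{-\lambda t}\Gamma_t$, where
\[
\Gamma=cx-\lambda h+\alpha(1+z)(z-x)w-\beta\eta\,xzw
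+\tfrac12\eta^2z^2\big(w+(z-x)w'\big).
\]
Here $x=\Phi_t$, $z=Z_t$, and $h,w,w'$ are evaluated at $z$. Now use \eqref{E:ode}. For
$Z=\Phi$ we have $z=x$, and
\begin{equation}\label{E:G1}
\Gamma=cx-\lambda h-\tfrac12\beta^2x^2w=(\kappa-\lambda)h+\tfrac12(b^2-\beta^2)x^2w .
\end{equation}
For $Z=\Psi$,
\begin{align}
\Gamma&=cx+(z-x)\big[\rho(z^2w)'+\kappa(1+z)w\big]-\rho z^2w-\lambda h+b(b-\beta)xzw
\notag\\
&=(\kappa-\lambda)h+b(b-\beta)xzw .\label{E:G2}
\end{align}
Let $\zeta_k:=k\wedge\inf\{t:\Phi_t+Z_t\ge k\}$. Then $\zeta_k\uparrow\infty$, and all
integrands are bounded up to time $\zeta_k$. Hence, for every stopping time $\tau$,
\begin{equation}\label{E:Dynkin}
\E_\Q[M_{\tau\wedge\zeta_k}]
=T(\varphi,\varphi)+\E_\Q\Big[\int_0^{\tau\wedge\zeta_k}e^{-\lambda t}\Gamma_t\ud t\Big].
\end{equation}
Both claims now follow from the sign of $\Gamma$.

\begin{enumerate}
\item
Here $\beta/b\ge1$, so $\Gamma\le0$ in both \eqref{E:G1} and \eqref{E:G2}. Let $\tau$ be
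the first time that $Z\ge A$. If $\varphi\ge A$, then $\tau=0$ and $R(\tau)=1-\pi=U(\pi)$.
Otherwise $Z\le A$ up to time $\tau$, and $Z_\tau=A$ if $\tau<\infty$. By \eqref{E:Tineq},
$M_{\tau\wedge\zeta_k}\ge0$ and $\liminf_kM_{\tau\wedge\zeta_k}\ge C_\tau$, whether or not
$\tau$ is finite. Fatou's lemma and \eqref{E:Dynkin} give
$\E_\Q[C_\tau]\le T(\varphi,\varphi)$, and \eqref{E:RQ} gives $R(\tau)\le U(\pi)$.

\item
Take $Z=\Phi$. Here $|\beta|\le|b|$, so $\Gamma\ge0$ in \eqref{E:G1}. Also $M\le C$ by
\eqref{E:Tineq}. We may assume that $R(\tau)<\infty$, so that $1+C_\tau$ is an integrable
bound for $C_{\tau\wedge\zeta_k}$. By \eqref{E:Dynkin} and dominated convergence,
\[
T(\varphi,\varphi)\le\E_\Q[C_{\tau\wedge\zeta_k}]\longrightarrow\E_\Q[C_\tau].
\]
By \eqref{E:RQ}, this proves the claim if $\varphi\le A$. If $\varphi>A$, replace $c$ by the
smaller cost $c/h(\varphi)$. This cannot increase $R(\tau)$, and it moves $A$ to $\varphi$
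because $h$ is proportional to $c$. The case just proved then gives $R(\tau)\ge1-\pi$.
\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}[The classical Shiryaev solution]\label{C:Shiryaev}
The model $(\delta_b,\kappa)$ has the value $U(\pi)$, and its optimal stopping boundary for
the posterior probability is $A/(1+A)$.
\end{corollary}

\begin{proof}
If $(\mu,\lambda)=(\delta_b,\kappa)$, both parts of Theorem~\ref{T:comp} apply, so
$\tau_b=\gamma_b$ is optimal and has risk $U(\pi)$. Since $T(\varphi,\varphi)<1$ for
$\varphi<A$, immediate stopping is optimal exactly when $\varphi\ge A$.
\end{proof}

\subsection{Robustness}

We now pass to the notation of \cite{EV}. Given a magnitude $b\ne0$ and an intensity
$\lambda_b>0$, let $V^{\delta_b}$ and $a_b$ be the value and the optimal boundary of the
classical model $(\delta_b,\lambda_b)$, with $\pi$, $c$ and $\sigma$ unchanged. Take
$\kappa=\lambda_b$ in Section~\ref{S:cand}. By Corollary~\ref{C:Shiryaev}, the rule $\tau_b$
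stops when the posterior probability computed in that classical model reaches $a_b$, while
$\gamma_b$ stops when the true posterior probability reaches $a_b$. Write
$V^\mu_{\delta_b}:=R(\tau_b)$.

\begin{theorem}[Robustness in magnitude and intensity]\label{T:rob}
\leavevmode
\begin{enumerate}
\item Assume that $b_1,\dots,b_n$ have the same sign. Let $l$ be the one of least absolute
value, and let $\lambda_l\le\lambda$. Then
\begin{enumerate}
\item $V^\mu\le V^\mu_{\delta_l}\le V^{\delta_l}$;
\item $V^\mu\le\P(\gamma_l<\Theta)+c\,\E[(\gamma_l-\Theta)^+]\le V^{\delta_l}$.
\end{enumerate}
\item With no assumption on the signs, let $r$ be one of $b_1,\dots,b_n$ of greatest
absolute value, and let $\lambda_r\ge\lambda$. Then
$V^{\delta_r}\le V^\mu\le V^\mu_{\delta_r}$.
\end{enumerate}
\end{theorem}

\begin{remark}
\leavevmode
\begin{enumerate}
\item This is \cite[Theorem 3.3]{EV}, except that the upper bound in 1(a) there is the
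larger quantity
\[
V^{\delta_l}+c\,\frac{\lambda-\lambda_l}{\lambda\lambda_l}\,(1-\pi).
\]
\item As in the proof in \cite{EV}, the value $V^{\delta_l}$ is taken at the intensity
$\lambda_l$. The statement there prints the true disorder time $\Theta$ in place of its
counterpart $\Theta_l$ of intensity $\lambda_l$, which is a misprint. Indeed, let
$\mu=\delta_l$ and $\pi=0$, and let $\lambda\to\infty$ with $\lambda_l$ fixed. The value at
intensity $\lambda$ tends to $0$, as one sees by stopping at time $\lambda^{-1/2}$, whereas
$\gamma_l$ has false alarm probability $1-a_l>0$ for every $\lambda\ge\lambda_l$.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{T:rob}]
By definition, no rule has a risk below $V^\mu$. By Corollary~\ref{C:Shiryaev}, the
remaining inequalities are the first part of Theorem~\ref{T:comp} with
$(b,\kappa)=(l,\lambda_l)$ and its second part with $(b,\kappa)=(r,\lambda_r)$.
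\end{proof}

The removal of the error term has the following consequence.

\begin{corollary}[Minimax property]
Fix $l\ne0$ and $\lambda_l>0$, and consider all models $(\mu,\lambda)$ with
$\lambda\ge\lambda_l$ and $b_i/l\ge1$ for every $i$. Shiryaev's rule $\tau_l$ minimises the
worst-case Bayes risk over this class, and the minimum equals $V^{\delta_l}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{T:comp} and Corollary~\ref{C:Shiryaev}, the risk of $\tau_l$ is at most
$V^{\delta_l}$ throughout the class. No rule has a risk below $V^{\delta_l}$ in the model
$(\delta_l,\lambda_l)$, which belongs to the class.
\end{proof}

\end{document}
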